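# VolFed: Reaching the Fair Optimum in Federated Learning via Exactly Loss-Proportional Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), one model must serve clients with different data, and it may serve some of them badly. AdaFed (Hamidi & Yang, 2024) uses a direction along which each participant's loss falls at a rate proportional to a power of that loss. Its analysis requires the noise to die out, and a vanishing AdaFed direction does not imply Pareto stationarity. We prove that the same per-round guarantee is compatible with convergence to a prescribed fair solution, under client sampling and persistent noise.

Our first method, VolFed, rescales the AdaFed step by a squared volume. It reaches an $\epsilon$-stationary point of the q-fair objective in $O(\epsilon^{-4})$ rounds, and for strongly convex losses it converges almost surely to the q-fair optimum. Up to a constant, no other memoryless rescaling always makes that optimum an equilibrium. Our second method, TrackFed, stores one extra vector and matches unconstrained minibatch SGD to leading order.

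## 1 Introduction

In FL, a server trains a model from updates that clients compute on private data (McMahan et al., 2017). Usually only a small sample of clients takes part in a round. Averaging their updates can raise the loss of a client that has just contributed, and can leave the final losses very uneven.

Hamidi & Yang (2024) ask two things of the server's direction. *Condition (I)* is descent for every participant. *Condition (II)* is faster descent for participants with larger losses. Their Theorem 4.1 achieves both for linearly independent gradients, with a rate exactly proportional to $f_k^\gamma$ for client $k$. Their Theorems 5.3–5.5 address convergence, but leave three gaps:

1. The noise level $\sigma_t$ must satisfy $\sum_t\eta_t\sigma_t<\infty$ while $\sum_t\eta_t=\infty$. This excludes persistent noise.
2. The iterates can converge to a point that is not Pareto-stationary (Proposition 4.1).
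3. Nothing is proved about the fairness of the limit.

We close these gaps while keeping exact proportionality in every round. Our contributions are as follows.

- We introduce VolFed, which changes only the length of the AdaFed step. We prove an $O(\epsilon^{-4})$ round bound with a fixed number of sampled clients, a fixed batch size and local steps (Theorem 5.2).
- We prove almost sure convergence to the fair optimum for strongly convex losses (Theorem 5.3). For generic losses in high dimension, one absent client per round suffices. With full participation and exact gradients, every exactly proportional method can fail.
- We show that VolFed's rescaling is the only consistent memoryless one (Theorem 4.3).
- We introduce TrackFed, which follows any slowly moving reference sequence while giving participants exactly AdaFed's directional derivatives. It attains the leading term of minibatch SGD, and $O(\epsilon^{-3})$ rounds with variance reduction (Theorem 5.4).

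## 2 Related Works

One approach to fairness changes the objective. Our target is the q-FFL objective of Li et al. (2020), whose method does not guarantee descent for participants.

Another approach constrains the direction, as FedMGDA+ (Hu et al., 2022) and AdaFed do. Hu et al. (2026) prove rates for many such rules from the exact gradients of all objectives. FedPCD (Irshaid et al., 2026) is analysed under full participation, exact gradients and an alignment margin that forces every client gradient to vanish. CRAFT (Wang et al., 2026) projects a reference direction onto prescribed alignment equations. TrackFed's update has that form, with a reference given by clipped error feedback (see Stich & Karimireddy, 2019).

Stochastic multi-objective methods handle noise through growing batches (Chen, 2026), gradient tracking (Fernando et al., 2023) or independent samples for the weights (Xiao et al., 2023). Known complexities for Pareto stationarity are $O(\epsilon^{-4})$, and $O(\epsilon^{-3})$ with variance reduction (e.g., Zhao et al., 2026). These methods do not enforce exact proportionality. We obtain the same exponents with that constraint, and for a specified fair objective.

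Our determinant calculations come from volume sampling (Dereziński & Warmuth, 2017; Rodomanov & Kropotov, 2020). Using determinants as weights is the idea of determinantal averaging (Dereziński & Mahoney, 2019).

The closest work is Goldshlager et al. (2026). Their Lemma 4.1 shows that a volume-sampled natural gradient step is a preconditioned gradient step in expectation. The mean identity in our Theorem 4.2 is its importance-weighted form, and we do not claim it as new. Their global convergence theorem needs volume sampling, which requires access to many unsampled gradients. It also needs positive regularization, which destroys exact proportionality. Our results need neither.

## 3 Notation and Preliminaries

### 3.1 Notation

There are $K$ clients with positive losses $f_k$ on $\mathbb R^d$ and probabilities $p_k>0$. We fix $\gamma>0$ and a sample size $m\le d$. We write $\mathbb E_t$ for expectation given the history before round $t$.

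For a list of vectors $R$, let $V(R)$ be its Gram determinant, with $V(\emptyset)=1$. Let $\Pi_R$ be the projector onto the orthogonal complement of its span, and put $Q(R)=V(R)\Pi_R$. The base-times-height formula gives $u^\top Q(R)u=V(R,u)$. The $j$-th elementary symmetric polynomial is $\mathsf e_j$, applied to a matrix through its eigenvalues.

### 3.2 Preliminaries and Definitions

**The fair objective.** Define
$$\Phi=\sum_{k=1}^K p_k\frac{f_k^{\gamma+1}}{\gamma+1},\qquad \nabla\Phi=\sum_{k=1}^K p_kf_k^\gamma\nabla f_k,\qquad \Delta=\Phi(\theta_0)-\inf\Phi .$$
A point is Pareto-stationary if $0\in\operatorname{conv}\{\nabla f_k\}$. Normalizing the weights in $\nabla\Phi$ gives
$$\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_k\}\big)\le \|\nabla\Phi\|\big/\min_k f_k^\gamma. \tag{1}$$
A minimizer $\theta^*$ of $\Phi$ is Pareto-optimal, because $\Phi$ increases strictly in each loss. For uniform $p$, the inequality $\Phi(\theta^*)\le\Phi(\theta)$ also gives
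$$\max_k f_k(\theta^*)\le K^{1/(\gamma+1)}\inf_\theta\max_k f_k(\theta).$$

**Reports.** A sampled client $k$ runs $n\ge1$ local gradient steps from $\theta_t$, possibly stochastic, at rate $\eta_t^{\rm loc}$. It reports the average $g$ of these gradients and the weight $w=f_k(\theta_t)^\gamma$. The report is *exact* if $g=\nabla f_k(\theta_t)$. We allow two sampling schemes.

- **(S1)** The server draws $m$ clients independently from $p$. Each draw produces an independent report.
- **(S2)** The server draws $m$ distinct clients uniformly. Here $p_k=1/K$ and local gradients are noiseless.

**The AdaFed direction.** Put $G=[g_1,\dots,g_m]$, $M=G^\top G$ and $\mathbf w=(w_1,\dots,w_m)^\top$. Let $\mathfrak d$ be the minimum-norm point of the *affine* hull of the vectors $g_i/w_i$. It is orthogonal to each $g_i/w_i-\mathfrak d$, so
$$g_i\cdot\mathfrak d=w_i\|\mathfrak d\|^2,\qquad i=1,\dots,m. \tag{2}$$
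For independent gradients $\mathfrak d\neq0$, and the only nonzero solution of (2) in their span is
$$\mathfrak d=\frac{GM^{-1}\mathbf w}{\mathbf w^\top M^{-1}\mathbf w}. \tag{3}$$
AdaFed's vector is such a solution, by the proofs of Theorems 4.1 and 5.1 of Hamidi & Yang (2024). It therefore equals $\mathfrak d$ whenever it is defined.

A step $\theta\mapsto\theta-u$ is *exactly proportional* if $g_i\cdot u=cw_i$ for all $i$ and one $c\ge0$. When $c>0$, Conditions (I) and (II) hold.

## 4 Motivation and Methodology

### 4.1 Motivation

The affine hull can contain the origin when the convex hull does not. Sampling adds a second problem, bias.

**Proposition 4.1.** Let $\gamma=1$ and $f_k(\theta)=\exp(\|\theta-c_k\|^2/2)$ with distinct centres $c_k$. These losses are strongly convex, and their Pareto-stationary set is $\mathcal C=\operatorname{conv}\{c_k\}$. Use (S2) with exact reports.

(a) If $m=K\ge2$, there is an open set of starting points from which every exactly proportional method stays a positive distance from $\mathcal C$.

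(b) Let $m=d=2$, with four centres $(\pm4,0)$ and $(\pm3,1)$. For all deterministic positive rates with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, the iteration $\theta_{t+1}=\theta_t-\eta_t\mathfrak d_t$ converges almost surely to $(0,153/124)\notin\mathcal C$.

*Proof.* We have $\nabla^2f_k\succeq I$ and $\nabla f_k/f_k=\theta-c_k$, which gives the first claims.

(a) An exactly proportional step has $(c_1-c_2)\cdot u=0$. So $(c_1-c_2)\cdot\theta_t$ is constant. Start with this value larger than $\max_k(c_1-c_2)\cdot c_k$.

(b) For the pair $\{i,j\}$, the direction $\mathfrak d$ is the gradient of half the squared distance to the line through $c_i,c_j$. The iteration is thus SGD on a strongly convex quadratic, with minimizer $\bar\theta$. For some $c,C>0$,
$$\mathbb E_t\|\theta_{t+1}-\bar\theta\|^2\le(1-c\eta_t+2\eta_t^2)\|\theta_t-\bar\theta\|^2+C\eta_t^2 .$$
The Robbins–Siegmund theorem, stated in Appendix A, gives $\theta_t\to\bar\theta$. By symmetry $\bar\theta=(0,y)$. The six squared distances sum to
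$$y^2+(y-1)^2+(y-4)^2+(7y-4)^2/25,$$
which is smallest at $y=153/124>1$. ∎

No function on $\mathbb R^d$ is both Lipschitz and strongly convex, so the Lipschitz hypothesis in Theorem 5.5 of Hamidi & Yang (2024) must be read on bounded sets. Under that reading, Proposition 4.1 contradicts its conclusion. A convergence theorem therefore needs a change to the algorithm.

### 4.2 Methodology

#### 4.2.1 Phase 1, rescaling by volume

Define
$$V=\det M,\qquad s=\mathbf w^\top\operatorname{adj}(M)\mathbf w,\qquad D=s\,\mathfrak d .$$
For independent gradients, $s>0$ and (3) gives $D=VGM^{-1}\mathbf w$. For dependent gradients, $D=0$. Indeed, either $\mathfrak d=0$, or (2) puts $\mathbf w$ in the range of $M$, which $\operatorname{adj}(M)$ annihilates. In all cases,
$$g_i\cdot D=Vw_i,\qquad \|D\|^2=sV. \tag{4}$$

Let $g_{-i}$ be the list without $g_i$. Then
$$D=\sum_{i=1}^m Q(g_{-i})\,w_ig_i . \tag{5}$$
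For dependent gradients every term vanishes. For independent ones, the sum lies in their span and has inner product $Vw_j$ with each $g_j$, which identifies it with $D$.

Suppose $\|g_i\|\le l$ and $w_i\le W$. The norm of $\operatorname{adj}(M)$ is the product of the $m-1$ largest eigenvalues of $M$. For $m\ge2$, the AM–GM inequality bounds it by $(ml^2/(m-1))^{m-1}\le3l^{2m-2}$. Together with (5), this gives for all $m\ge 1$
$$s\le3mW^2l^{2m-2},\qquad \|D\|\le mWl^{2m-1}. \tag{6}$$
Neither bound depends on the conditioning of the sample.

#### 4.2.2 Phase 2, averaging over the sample

**Theorem 4.2.** Suppose a single report $(g,w)$ is bounded, with $\|g\|\le l$. Let $\Sigma=\mathbb E[gg^\top]\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Under (S1) or (S2),
$$\mathbb E D=P\,\mathbb E[wg],\qquad \frac{m\,\mathbb EV}{(m-1)\lambda_1+\operatorname{tr}\Sigma}\,I\preceq P\preceq m^2l^{2m-2}I$$
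for a symmetric matrix $P$.

*Proof.* Consider (S1). By (5) and independence, the identity holds with $P=m\,\mathbb EQ(g_1,\dots,g_{m-1})\preceq ml^{2m-2}I$.

For $j$ independent copies of $g$,
$$\mathbb EV(g_1,\dots,g_j)=j!\,\mathsf e_j(\Sigma). \tag{7}$$
To see this, write $V$ as a sum of squared $j\times j$ minors by Cauchy–Binet. Expanding the determinants shows that the squared minor on rows $J$ has mean $j!\det\Sigma_{JJ}$.

For a unit vector $u$, we have $u^\top Q(R)u=V(R,u)=V(\Pi_uR)$. Put $\lambda'=(\lambda_2,\dots,\lambda_d)$. Equation (7) and Cauchy interlacing give
$$u^\top Pu=m!\,\mathsf e_{m-1}(\Pi_u\Sigma\Pi_u)\ge m!\,\mathsf e_{m-1}(\lambda').$$
Since $m\,\mathsf e_m\le\mathsf e_1\mathsf e_{m-1}$ for nonnegative arguments,
$$m\,\mathsf e_m(\Sigma)=m\lambda_1\mathsf e_{m-1}(\lambda')+m\,\mathsf e_m(\lambda')\le\big((m-1)\lambda_1+\operatorname{tr}\Sigma\big)\mathsf e_{m-1}(\lambda').$$
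With (7) for $j=m$, this proves the lower bound.

Scheme (S2) is (S1) conditioned on no repeated client. Let $\pi_j$ be the probability that $j$ draws are distinct. Reports are deterministic, so $D$, $V$ and $Q$ vanish on lists with a repeat. Conditioning therefore divides $\mathbb ED$, $\mathbb EV$ and $P$ by $\pi_m$, which preserves the identity and the lower bound. Finally,
$$\|P\|\le ml^{2m-2}\frac{\pi_{m-1}}{\pi_m}=ml^{2m-2}\frac{K}{K-m+1}\le m^2l^{2m-2}.\qquad∎$$

For $n=1$ and unbiased gradients, $\mathbb E[wg]=\nabla\Phi$. The mean step is then a preconditioned gradient step on $\Phi$, at every batch size.

This essentially determines the rescaling. A *memoryless rule* is a symmetric real function $s'$ of $m$ reports that vanishes when their gradients are dependent. Call it *consistent* if, under (S1), $\mathbb E[s'\mathfrak d]=0$ for every finitely supported report law with $\mathbb E[wg]=0$.

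Every such law occurs at the minimizer $\theta=0$ of $\Phi$ for the losses $w_k^{1/\gamma}+g_k\cdot\theta+C\|\theta\|^2$ with large $C$. Consistency thus says that the fair optimum is always an equilibrium of the mean dynamics.

**Theorem 4.3.** A memoryless rule is consistent if and only if it is a constant multiple of $s$.

No continuity is assumed. The proof is in Appendix B.

## 5 The VolFed and TrackFed algorithms

**Assumption 1.** Each $f_k$ is $l$-Lipschitz and $L$-smooth, with values in $[f_{\min},f_{\max}]\subset(0,\infty)$. Stochastic gradients are unbiased and have norm at most $l$.

Put $\omega=f_{\min}^\gamma$, $W=f_{\max}^\gamma$ and $\Lambda=W(L+\gamma l^2/f_{\min})$. Each $f_k^\gamma\nabla f_k$ is $\Lambda$-Lipschitz, and so is $\nabla\Phi$. Local gradients are evaluated within $(n-1)l\eta_t^{\rm loc}$ of $\theta_t$. Hence
$$\|\mathbb E_t[wg]-\nabla\Phi(\theta_t)\|\le b_t:=WLl(n-1)\eta_t^{\rm loc}. \tag{8}$$

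> **Algorithm 1 (VolFed).** In round $t$:
> 1. Collect $m$ reports at $\theta_t$, and compute $\mathfrak d_t$ and $s_t$.
> 2. Set $\theta_{t+1}=\theta_t-\eta_ts_t\mathfrak d_t$.

The second method keeps the AdaFed step and adds a correction orthogonal to all reported gradients. It uses a *reference sequence* $x_t$. This means that $x_0=\theta_0$, that $x_t$ is determined before round $t$, and that $\|x_{t+1}-x_t\|\le\eta Wl$.

> **Algorithm 2 (TrackFed).** In round $t$:
> 1. Collect $m$ reports at $\theta_t$, and compute $\mathfrak d_t$. Let $\Pi_t=\Pi_{(g_1,\dots,g_m)}$.
> 2. Put $r_t=\theta_t-x_t$ and $\beta_t=\min\{1,\ \|\mathfrak d_t\|\sqrt{\eta\omega/(2L)}\,/\|r_t\|\}$, with $\beta_t=1$ if $r_t=0$.
> 3. Set $\theta_{t+1}=\theta_t-\eta\mathfrak d_t-\beta_t\Pi_tr_t$, and update $x_t$.

**Theorem 5.1.** Every step of either algorithm is exactly proportional, with $c>0$ whenever the reported gradients are independent. Under Assumption 1 with exact reports, each sampled client's loss falls by at least

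- $\tfrac12\eta_tV_tf_k(\theta_t)^\gamma$ in VolFed, if $\eta_ts_t\le\omega/L$;
- $\tfrac12\eta\|\mathfrak d_t\|^2f_k(\theta_t)^\gamma$ in TrackFed, if $\eta\le\omega/(2L)$.

*Proof.* Let $u=\theta_t-\theta_{t+1}$. By (4) and (2), $g_i\cdot u=cw_i$, with $c=\eta_tV_t$ and $c=\eta\|\mathfrak d_t\|^2$ respectively. In VolFed, $\|u\|^2=c\eta_ts_t$. In TrackFed, orthogonality gives $\|u\|^2\le c(\eta+\omega/(2L))$. In both cases $\|u\|^2\le c\omega/L$, so smoothness gives a decrease of at least $cw_i-c\omega/2\ge cw_i/2$. ∎

### 5.1 Convergence results

AdaFed's construction needs every sample to be linearly independent. VolFed needs independence only on average.

**Assumption 2.** There is $\nu>0$ such that $\nu_t:=\mathbb E_tV_t/l^{2m}\ge\nu$ in every round.

Let $\chi$ satisfy $(m-1)\lambda_1(\Sigma_t)+\operatorname{tr}\Sigma_t\le\chi l^2$, where $\Sigma_t=\mathbb E_t[gg^\top]$. The value $\chi=m$ is always valid, and $\chi=2$ is valid if $\lambda_1(\Sigma_t)\le l^2/m$.

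**Theorem 5.2 (VolFed, any $n$, local GD or SGD).** Under Assumptions 1 and 2, take $\eta_t=\alpha_t/(ml^{2m-2})$ with deterministic $\alpha_t>0$ and $\eta_t^{\rm loc}$.

(i) For every $T$,
$$\min_{t<T}\mathbb E\|\nabla\Phi(\theta_t)\|^2\le\frac{\chi}{\nu}\cdot\frac{2\Delta+\sum_{t<T}\alpha_t\big(3\Lambda W^2l^2\alpha_t/m+mb_t^2\big)}{\sum_{t<T}\alpha_t}.$$
This tends to zero if $\sum\alpha_t=\infty$, $\alpha_t\to0$ and $b_t\to0$.

(ii) Let $\alpha_t=m\epsilon^2/(6\chi\Lambda W^2l^2)$ and $b_t^2\le\nu\epsilon^2/(4\chi m)$. The first round $\tau$ with $\|\nabla\Phi(\theta_\tau)\|\le\epsilon$ satisfies
$$\mathbb E\tau\le\frac{48\,\chi^2\Lambda\Delta W^2l^2}{m\,\nu\,\epsilon^4}.$$

By (6), the step condition of Theorem 5.1 holds once $\alpha_t\le\omega/(3LW^2)$.

The next result needs no global bounds. It replaces Assumption 2 by
$$\operatorname{rank}[\nabla f_1(\theta),\dots,\nabla f_K(\theta)]\ge m\quad\text{for all }\theta. \tag{R}$$

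**Theorem 5.3 (VolFed, $n=1$, last iterate).** Let the $f_k>0$ have locally Lipschitz gradients and satisfy (R). Let stochastic gradients be unbiased and bounded on bounded sets. Choose positive continuous functions $l,L,\omega,W,\Lambda$ of $\theta$ that are valid as the corresponding bounds on the unit ball around $\theta$. Put
$$N=mWl^{2m-2}\max\{l\sqrt{1+\Lambda},\,3LW/\omega\},\qquad \eta_t=\alpha_t/N(\theta_t),$$
where $\alpha_t\in(0,1]$ is deterministic, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then the VolFed conclusions of Theorem 5.1 hold in every round. Moreover:

(i) If $\Phi$ has bounded sublevel sets, then $\nabla\Phi(\theta_t)\to0$ almost surely.

(ii) If the $f_k$ are strongly convex, then $\theta_t$ converges almost surely to the unique minimizer $\theta^*$ of $\Phi$. For $\alpha_t=\log(t+3)/(t+3)$, we have $\|\theta_t-\theta^*\|^2=O(t^{-1}\log t)$ in probability.

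The constant $\nu$ can be exponentially small in $m$. TrackFed removes every such constant from the leading term. Call a list *$\delta$-separated* if each vector is at distance at least $\delta$ from the span of the others.

**Assumption 3.** There are $q,\delta>0$ such that, in every round and given the past, a sample of $m+1$ gradients would be $\delta$-separated with probability at least $q$.

The extra gradient appears only in the analysis. Put
$$\kappa=\frac{q\delta^2}{(m+1)^2l^2},\qquad B=l\Big(W+\frac1\omega\Big),\qquad \bar\eta=\min\Big\{\frac1{2\Lambda},\ \frac{\omega}{50L}\Big(\frac{\kappa\delta}{mWB}\Big)^2\Big\}.$$
Since $\kappa\le 1$ and $\delta\le l\le WB$, every $\eta\le\bar\eta$ meets the step condition of Theorem 5.1.

**Theorem 5.4 (TrackFed, $n=1$).** Let Assumptions 1 and 3 hold, and let $0<\eta\le\bar\eta$.

(i) For every reference sequence, $\frac1T\sum_{t<T}\mathbb E\|\theta_t-x_t\|^2\le129(\eta B/\kappa)^2$.

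(ii) Let $\sigma>0$ satisfy $\mathbb E_t\|wg-\nabla\Phi(\theta_t)\|^2\le\sigma^2$. Take $x_{t+1}=x_t-\frac\eta m\sum_iw_ig_i$ and $\eta=\min\{\bar\eta,\sqrt{2m\Delta/(\Lambda\sigma^2T)}\}$. Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\theta_t)\|^2\le\sqrt{\frac{8\Lambda\Delta\sigma^2}{mT}}+\frac{\Delta}{T}\Big(\frac2{\bar\eta}+\frac{516\,m\Lambda B^2}{\kappa^2\sigma^2}\Big).$$

(iii) Suppose sampled clients also return exact reports at $x_t$ and $x_{t-1}$. If $\eta=T^{-2/3}\le\bar\eta$, the reference sequence of Appendix A.3 gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\theta_t)\|\le CT^{-1/3}+\frac{12\Lambda B}{\kappa}T^{-2/3},$$
where $C$ depends only on $\Delta,\Lambda,W,l$.

Appendix A proves these three theorems and discusses their assumptions.

## 6 Features and a comparative analysis with AdaFed

### 6.1 Features and limitations

Both methods cost $O(dm^2)$ server operations per round and keep no per-client state. The bounds in Theorems 5.2 and 5.4 have no explicit dependence on $K$. By (1), they also control Pareto stationarity for the whole population.

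The leading term in Theorem 5.4(ii) is that of unconstrained minibatch SGD. Its order is optimal for smooth objectives with bounded-variance gradient oracles (Arjevani et al., 2023). We do not prove a lower bound for our narrower class.

As in AdaFed, the per-round guarantee concerns the sampled clients and their reported gradients. An absent client's loss may rise. This is unavoidable when $f_k(\theta^*)>f_k(\theta_0)$ for some $k$. The explicit rates use bounded losses and quantitative independence, which Hamidi & Yang do not assume. Theorem 5.3 uses neither.

### 6.2 Comparison with AdaFed

| Setting | Hamidi & Yang (2024) | This paper |
|---|---|---|
| Each round | Exact proportionality | Exact proportionality |
| Stochastic gradients | $\min_t\mathbb E\lVert\mathfrak d_t\rVert\to0$ if $\sum\eta_t\sigma_t<\infty$ | $\lVert\nabla\Phi\rVert\le\epsilon$ in $O(\epsilon^{-4})$ rounds with persistent noise |
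| Local steps | Local GD, assuming the aggregation-weight error vanishes | Local GD or SGD, without that assumption |
| Strong convexity | Limit need not be Pareto-stationary | Almost sure convergence to the fair optimum |

## 7 Conclusion

Exactly loss-proportional descent can prevent Pareto stationarity when all clients take part with exact gradients. Under sampling and a rank condition, it is compatible with optimizing the fair objective. The volume rescaling achieves this without memory and is the only consistent rule of its kind. With one stored vector, the per-round guarantee costs only a lower-order term.

## A Convergence of VolFed and TrackFed

We use the theorem of Robbins & Siegmund (1971). Suppose nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le(1+a_t)X_t-Y_t+a_t'$, with summable deterministic $a_t,a_t'\ge0$. Then, almost surely, $X_t$ converges to a finite limit and $\sum Y_t<\infty$.

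Write $\Phi_t=\Phi(\theta_t)$ and $\nabla_t=\nabla\Phi(\theta_t)$.

### A.1 Case 1: proof of Theorem 5.2

Theorem 4.2 gives $\mathbb E_tD_t=P_t\mathbb E_t[wg]$, with
$$(\alpha_t\nu_t/\chi)I\preceq\eta_tP_t\preceq m\alpha_tI.$$
For $P\succeq0$, we have $y^\top P(y+z)\ge\frac12y^\top Py-\frac12z^\top Pz$. With (8), this yields
$$\eta_t\nabla_t\cdot\mathbb E_tD_t\ge\frac{\alpha_t\nu_t}{2\chi}\|\nabla_t\|^2-\frac{m\alpha_tb_t^2}2 .$$
By (4) and (6), $\eta_t^2\mathbb E_t\|D_t\|^2\le3\alpha_t^2W^2l^2\nu_t/m$. Smoothness of $\Phi$ now gives
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\alpha_t\nu_t}2\Big(\frac{\|\nabla_t\|^2}\chi-\frac{3\Lambda W^2l^2\alpha_t}m\Big)+\frac{m\alpha_tb_t^2}2. \tag{9}$$
Summing and using $\nu\le\nu_t\le1$ proves (i).

For (ii), write $\alpha$ for the constant rate. On $\{t<\tau\}$, the bracket in (9) is at least $\epsilon^2/(2\chi)$, and the last term is at most $\alpha\nu\epsilon^2/(8\chi)$. So the conditional expected decrease is at least $\alpha\nu\epsilon^2/(8\chi)$. Summing up to $\min(\tau,T)$ gives
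$$\mathbb E\min(\tau,T)\le\frac{8\chi\Delta}{\alpha\nu\epsilon^2}.$$
Let $T\to\infty$ and substitute $\alpha$. ∎

### A.2 Case 2: proof of Theorem 5.3

By (6), $\|\eta_tD_t\|\le\alpha_t/\sqrt{1+\Lambda(\theta_t)}\le1$ and $\eta_ts_t\le\omega(\theta_t)/L(\theta_t)$. Each step stays in the ball where the local bounds apply, so the proof of Theorem 5.1 carries over. Theorem 4.2 and smoothness give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta_t\nabla_t^\top P_t\nabla_t+\alpha_t^2. \tag{10}$$

Unbiasedness gives $\Sigma_t\succeq\sum_kp_k\nabla f_k\nabla f_k^\top$. By (7), under either sampling scheme,
$$\mathbb E_tV_t\ge m!\,\mathsf e_m\Big(\sum_kp_k\nabla f_k(\theta_t)\nabla f_k(\theta_t)^\top\Big).$$
The right side is continuous in $\theta_t$ and positive by (R). Thus, for each ball, there are $c,C>0$ such that
$$c\alpha_tI\preceq\eta_tP_t\preceq C\alpha_tI\quad\text{whenever }\theta_t\text{ lies in that ball}. \tag{11}$$

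(i) Apply Robbins–Siegmund to (10). Almost surely $\Phi_t$ converges, so the path is bounded. Then (11) gives $\sum\alpha_t\|\nabla_t\|^2<\infty$, and hence $\liminf\|\nabla_t\|=0$. The martingale $\sum\eta_t(D_t-\mathbb E_tD_t)$ also converges almost surely, since its increments have norm at most $2\alpha_t$.

Fix a path with these properties, and suppose $\limsup\|\nabla_t\|>2\epsilon>0$. There are arbitrarily late times $t<t'$ with $\|\nabla_t\|\ge2\epsilon$, $\|\nabla_{t'}\|<\epsilon$, and $\|\nabla_j\|\ge\epsilon$ for $t\le j<t'$. Along these intervals,
$$\|\theta_{t'}-\theta_t\|\le\frac C\epsilon\sum_{j\ge t}\alpha_j\|\nabla_j\|^2+o(1)\longrightarrow0 .$$
This contradicts the uniform continuity of $\nabla\Phi$ on bounded sets.

(ii) The losses attain their minima, so they share a lower bound $a>0$. The map $z\mapsto z^{\gamma+1}/(\gamma+1)-a^\gamma z$ is convex and nondecreasing on $[a,\infty)$. Hence $\Phi-a^\gamma\sum p_kf_k$ is convex, and $\Phi$ is $\mu$-strongly convex for some $\mu>0$. Part (i) gives $\theta_t\to\theta^*$.

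For the rate, let $\tau$ be the first exit time from a ball, and put $y_t=\mathbb E[(\Phi_t-\Phi(\theta^*))\mathbf 1_{\tau>t}]$. From (10), (11) and $\|\nabla_t\|^2\ge2\mu(\Phi_t-\Phi(\theta^*))$,
$$y_{t+1}\le(1-2\mu c\alpha_t)y_t+\alpha_t^2 .$$
The stated schedule has $\alpha_t/\alpha_{t+1}=1+o(\alpha_t)$. So $z_t=y_t/\alpha_t$ eventually satisfies $z_{t+1}\le(1-\mu c\alpha_t)z_t+2\alpha_t$, and is bounded. Paths are almost surely bounded, so $\mathbb P(\tau<\infty)\to0$ as the ball grows. Markov's inequality and strong convexity finish the proof. ∎

### A.3 Case 3: proof of Theorem 5.4

(i) Let $\mathcal E_t$ be the event that the $m$ sampled gradients are $\delta$-separated. We first show
$$\mathbb E_t[\mathbf 1_{\mathcal E_t}\Pi_t]\succeq\kappa I. \tag{12}$$
Let $H=(g_0,\dots,g_m)$ be $\delta$-separated, and let $u_0,\dots,u_m$ be the dual basis in its span. Then $\|u_j\|\le1/\delta$ and $\Pi_{H\setminus g_j}=\Pi_H+u_ju_j^\top/\|u_j\|^2$. On that span, $\sum u_ju_j^\top$ is the inverse of $\sum g_jg_j^\top\preceq(m+1)l^2I$. Therefore
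$$\sum_{j=0}^m\Pi_{H\setminus g_j}\succeq\frac{\delta^2}{(m+1)l^2}I .$$
Sublists of a separated list are separated. Each $m$-element sublist of a random $(m+1)$-sample has the law of the actual sample. Averaging proves (12).

On $\mathcal E_t$, equation (2) expresses $\mathfrak d_t/\|\mathfrak d_t\|^2$ in the sample's dual basis with coefficients $w_i$. Hence $\|\mathfrak d_t\|\ge\delta/(mW)$. Put
$$\rho=\frac\delta{mW}\sqrt{\frac{\eta\omega}{2L}},\qquad h=\eta B,\qquad z=\|r_t\|,\qquad y=\|r_t-\beta_t\Pi_tr_t\|.$$
We have $y^2\le z^2-\beta_t\|\Pi_tr_t\|^2$, and $\beta_t\ge\min(1,\rho/z)$ on $\mathcal E_t$. Since $y^3\le zy^2$, (12) gives
$$\mathbb E_ty^3\le z^3-\kappa z^2\min(z,\rho).$$
Also $\|\mathfrak d_t\|\le l/\omega$, so $\|r_{t+1}\|\le y+h$. Using $y\le z$ and $3h^2z\le hz^2+\frac94h^3$, we get
$$\|r_{t+1}\|^3\le y^3+4hz^2+4h^3.$$

The condition $\eta\le\bar\eta$ gives $z_0:=5h/\kappa\le\rho$. Considering $z\le z_0$ and $z>z_0$ separately shows that $\kappa z^2\min(z,\rho)\ge5h(z^2-z_0^2)$. Consequently,
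$$\mathbb E_t\|r_{t+1}\|^3\le\|r_t\|^3-h\|r_t\|^2+129h^3/\kappa^2 .$$
Summing from $r_0=0$ proves (i).

(ii) The average of the $w_ig_i$ has norm at most $Wl$, so $x_t$ is a reference sequence. Under either scheme, this average has conditional mean $\nabla_t$ and variance at most $\sigma^2/m$. Moreover,
$$\nabla\Phi(x_t)\cdot\nabla_t\ge\|\nabla_t\|^2-\Lambda\|r_t\|\|\nabla_t\|\ge\tfrac34\|\nabla_t\|^2-\Lambda^2\|r_t\|^2 .$$
Smoothness and $\eta\le1/(2\Lambda)$ give
$$\mathbb E_t\Phi(x_{t+1})\le\Phi(x_t)-\frac\eta2\|\nabla_t\|^2+\eta\Lambda^2\|r_t\|^2+\frac{\Lambda\eta^2\sigma^2}{2m}.$$
Summing and applying (i),
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le\frac{2\Delta}{\eta T}+\frac{\Lambda\eta\sigma^2}m+\frac{258\Lambda^2B^2\eta^2}{\kappa^2}.$$
The stated choice of $\eta$ proves (ii).

(iii) We use the estimator of Cutkosky & Orabona (2019), with normalized steps as in Fang et al. (2018). Let $\psi_t$ be the average of $f_k^\gamma\nabla f_k$ over the clients sampled in round $t$. Set $v_0=\psi_0(x_0)$ and
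$$v_t=\psi_t(x_t)+(1-\eta)\big(v_{t-1}-\psi_t(x_{t-1})\big),\qquad x_{t+1}=x_t-\eta Wl\frac{v_t}{\|v_t\|},$$
with no move if $v_t=0$.

The error $\varepsilon_t=v_t-\nabla\Phi(x_t)$ satisfies $\varepsilon_t=(1-\eta)\varepsilon_{t-1}+\xi_t$. Writing $\tilde\psi_t=\psi_t-\nabla\Phi$,
$$\xi_t=\eta\tilde\psi_t(x_t)+(1-\eta)\big(\tilde\psi_t(x_t)-\tilde\psi_t(x_{t-1})\big).$$
Thus $\mathbb E_t\xi_t=0$ and $\|\xi_t\|\le2\eta Wl(1+\Lambda)$. Orthogonality of martingale differences gives
$$\mathbb E\|\varepsilon_t\|\le2Wl\big((1-\eta)^t+(1+\Lambda)\sqrt\eta\big).$$
By smoothness,
$$\Phi(x_{t+1})\le\Phi(x_t)-\eta Wl\big(\|\nabla\Phi(x_t)\|-2\|\varepsilon_t\|\big)+\tfrac12\Lambda(\eta Wl)^2 .$$
Summation yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|\le\frac{\Delta/(Wl)+4Wl}{\eta T}+4Wl(1+\Lambda)\sqrt\eta+\frac{\Lambda Wl\eta}2\le CT^{-1/3}.$$
By (i) and Cauchy–Schwarz, replacing $x_t$ by $\theta_t$ adds at most $12\Lambda\eta B/\kappa$. ∎

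### A.4 Discussing the assumptions

**The rank condition.** If (R) fails at $\theta$, no $m$ exact gradients are independent there, and AdaFed's construction applies to no sample.

Condition (R) is also generic, by a standard dimension count. Suppose the gradients are locally Lipschitz, $m\le\min(d,K)$, and
$$(d-m+1)(K-m+1)>d.$$
For example, $K\ge m+1$ and $d\ge2m-1$ suffice. Then the losses $f_k(\theta)+a_k\cdot\theta$ satisfy (R) for almost every $A=[a_1,\dots,a_K]$.

Indeed, an exceptional $A$ equals $Z-[\nabla f_1(\theta),\dots,\nabla f_K(\theta)]$ for some $\theta$ and some $Z$ of rank $j<m$. Such pairs $(\theta,Z)$ form a manifold of dimension $d+dK-(d-j)(K-j)<dK$. Its locally Lipschitz image in $\mathbb R^{d\times K}$ is a null set. For positive strongly convex losses, small perturbations of this kind preserve positivity and strong convexity.

**Separation.** Assumption 2 for samples of size $m+1$ implies Assumption 3 with $q=\nu/2$ and $\delta^2=\nu l^2/2$. The ratio $V/l^{2m+2}$ lies in $[0,1]$, so it is at least $\nu/2$ with probability at least $\nu/2$. Each gradient's squared distance to the span of the others is at least $V/l^{2m}$.

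## B Proof of Theorem 4.3

Multiples of $s$ are consistent by Theorem 4.2. Conversely, let $s'$ be consistent. On independent tuples write $s'=\phi s$, so that the step is $\phi D$. We show that $\phi$ is constant.

**Step 1: exchanging one report.** Take reports $(g_j,w_j)$ for $0\le j\le m$, with $g_1,\dots,g_m$ independent and $\sum_jy_jg_j=0$ for some positive $y_j$. Any $m$ of these gradients are independent. Scale $y$ so that the numbers $p_j=y_j/w_j$ sum to one. The resulting law has $\mathbb E[wg]=0$.

Use the subscript $-j$ for the tuple omitting report $j$. Its probability is proportional to $1/p_j$, so consistency gives
$$\sum_j\phi_{-j}D_{-j}/p_j=0.$$
Put $Y=\sum_jy_jw_j$. By (4), $g_i\cdot D_{-j}=V_{-j}w_i$ for $i\ne j$. The linear relation then gives $g_j\cdot D_{-j}=V_{-j}(w_j-Y/y_j)$. Taking the inner product of the last display with $g_i$, we obtain
$$\frac{\phi_{-i}V_{-i}}{p_i}=\frac{y_iw_i}Y\sum_j\frac{\phi_{-j}V_{-j}}{p_j}.$$
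The same equation holds for $\phi\equiv1$, with both sides positive. Dividing the two equations shows that $\phi_{-i}$ does not depend on $i$.

**Step 2: $\phi$ depends only on the span.** Fix a basis $g_1,\dots,g_m$ of a subspace $U$, and put $g_0=-\sum_{i\ge1}g_i$. In every nearby basis of $U$, the vector $-g_0$ has positive coordinates. By Step 1, replacing any one report of such a tuple by $(g_0,1)$ preserves $\phi$. So two such tuples that differ in one report have the same value of $\phi$.

It follows that $\phi$ is independent of the weights and locally constant on the ordered bases of $U$. These bases form two connected components, and replacing $g_1$ by $g_0$ passes from one to the other. Hence $\phi=\phi(U)$. This finishes the case $d=m$.

**Step 3: all spans give the same value.** Let $d>m$, and let $U,U'$ be $m$-dimensional subspaces that meet in dimension $m-1$. Choose independent $g_1,\dots,g_{m+1}$ with
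$$U=\operatorname{span}(g_1,\dots,g_{m-1},g_m),\qquad U'=\operatorname{span}(g_1,\dots,g_{m-1},g_{m+1}),$$
and put $g_0=-\sum_{j\ge1}g_j$. For any positive probability vector $p$ on $\{0,\dots,m+1\}$, take $w_j=1/p_j$. Then $\mathbb E[wg]=0$. Consistency and (5) give
$$\sum_{|J|=m-1}\Big(\prod_{j\in J}p_j\Big)Q(g_J)\sum_{i\notin J}\phi_{J\cup\{i\}}\,g_i=0 .$$
By Step 2, the coefficients of this homogeneous polynomial do not depend on $p$. It vanishes on the open simplex, so every coefficient vanishes. For $J=\{1,\dots,m-1\}$, this says
$$\big(\phi(U)-\phi_{J\cup\{0\}}\big)\Pi_{g_J}g_m+\big(\phi(U')-\phi_{J\cup\{0\}}\big)\Pi_{g_J}g_{m+1}=0 .$$
The two projected vectors are independent, so $\phi(U)=\phi(U')$. Any two $m$-dimensional subspaces are joined by a chain of such pairs. Therefore $\phi$ is constant. ∎
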